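\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\Pop}{\mathcal{N}}
\newcommand{\Cases}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Counting Removals Gives a Short Proof That Lexicase Selection Is Fast on Diverse Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof That Lexicase Selection Is Fast on Diverse Populations}
\institute{}
\maketitle

\begin{abstract}
Helmuth, Lengler and La~Cava proved that lexicase selection needs at most $4N/\eps+2kC$ evaluations in expectation, given $C$ training cases and $N$ individuals with $\eps$-Cluster Similarity $k$. We derive their theorem from a union bound and the fact that no individual is removed twice. The argument yields the stronger bound $2(N-1)/\eps+(k-1)C$, and an explicit family of populations shows that the constant $2$ is optimal.
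\end{abstract}

\section{Introduction}

Lexicase selection~\cite{Spector,HSM} chooses a parent by passing the population through the training cases in random order, keeping only the best candidates on each case. It is widely used in genetic programming, and it has variants for real-valued losses~\cite{LSD,LHSM}. With $N$ individuals and $C$ cases, one selection can cost $N\cdot C$ evaluations, but it usually costs far fewer~\cite{LHSM}.

Exact statements about this process are hard to obtain. La~Cava et al.~\cite{LHSM} studied its selection probabilities, and Dolson~\cite{Dolson} showed that computing them is NP-hard. Other work has lowered the cost of selection by changing the algorithm, either by weighting the order of the cases~\cite{DBHS} or by approximating the selection probabilities~\cite{DPS}.

For the unmodified algorithm, Helmuth, Lengler and La~Cava~\cite{HLL} traced the low cost to population diversity. They introduced the $\eps$-Cluster Similarity $k$ and bounded the expected number of evaluations by $4N/\eps+2kC$. Their proof, the only one we are aware of, builds a matching of the candidates in each iteration, derives multiplicative drift for a truncated pool size, sums a geometric series, and treats the phase after a stopping time separately. Our aim is to prove the theorem without any of these steps.

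\subsection{Our contributions}

We follow the fate of single candidates instead of the size of the pool. This has two outcomes.
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of~\cite{HLL}, with less than half the original bound (\cref{thm:main}). Candidates that are unlikely to be removed are close to each other, so there are few of them. Evaluations of all other candidates are paid for by removals.
\item We show that the resulting coefficient of $N/\eps$ cannot be lowered (\cref{prop:lines}). This example plays no part in the proof of the theorem.
\end{enumerate}

Two ingredients are not new. From~\cite{HLL} we take the observation that two distant candidates are separated by the next case with probability at least $\eps$; we reprove it below. Bounding an expected number of trials by the expected number of successes is a standard device in the spirit of Wald's equation. Doerr and Krejca~\cite[Theorems~4 and~5]{DK} give general versions, but here a finite sum is enough.

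\section{Preliminaries}

\subsection{Lexicase Selection}

Let $\Pop$ be a population of $N$ individuals, let $\Cases$ be a set of $C$ training cases, and write $L(n,c)$ for the loss of individual $n$ on case $c$. As in~\cite{HLL}, the population has no \emph{duplicates}, that is, no two individuals have equal losses on every case. Alg.~\ref{alg:lex} describes one selection. We call the members of the current pool \emph{candidates}.

\begin{algorithm}[ht]
\caption{{\bf Lexicase Selection} of one parent.}\label{alg:lex}
Start with the pool $\Pop$ and the set of unused cases $\Cases'=\Cases$. While the pool has more than one member, perform the following iteration.
\begin{enumerate}
\item Draw $c$ uniformly at random from $\Cases'$ and delete it from $\Cases'$.
\item Evaluate $L(n,c)$ for each candidate $n$, and let $\ell^*$ be the least value found.
\item Remove every candidate $n$ with $L(n,c)>\ell^*$.
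\end{enumerate}
Return the last candidate.
\end{algorithm}

The pool never becomes empty, and two individuals that survived all cases would be duplicates. So there are at most $C$ iterations and at most $N-1$ removals. The running time $M$ is the total number of evaluations, one per candidate in each iteration.

\subsection{\texorpdfstring{$\eps$}{Epsilon}-Cluster Similarity}

The next two notions are due to~\cite{HLL}. We phrase them so that discrete and real-valued losses can be handled together.

\begin{definition}[Phenotypical Distance]
For discrete losses, a case $c$ \emph{separates} $m$ and $n$ if $L(m,c)\ne L(n,c)$. For real-valued losses, we fix $\delta>0$ and require $|L(m,c)-L(n,c)|\ge\delta$ instead. The \emph{distance} of $m$ and $n$ is the number of cases that separate them.
\end{definition}

\begin{definition}[$\eps$-Cluster Similarity]\label{def:similarity}
The \emph{$\eps$-Cluster Similarity} of $\Pop$ is the least integer $k\ge2$ for which any $k$ distinct individuals include two at distance at least $\eps C$.
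\end{definition}

The graph-theoretic form of the definition in~\cite{HLL} corresponds to ``$>\delta$'' in place of ``$\ge\delta$''. The choice does not affect our proof. Under either convention, drawing a case that separates two candidates removes the one with the larger loss.

\section{Theoretical Result: Removals pay for all but \texorpdfstring{$k-1$}{k-1} evaluations per iteration}

The following statement contains \cite[Theorem~2]{HLL}, which asserts $E[M]\le 4N/\eps+2kC$ under the same hypotheses.

\begin{theorem}\label{thm:main}
Let $0<\eps<1$, and let $\Pop$ be a duplicate-free population with $\eps$-Cluster Similarity $k$. Then the number $M$ of evaluations in one lexicase selection satisfies
\[
E[M]\le \frac{2(N-1)}{\eps}+(k-1)C.
\]
\end{theorem}

\begin{proof}
Call a candidate \emph{safe} in an iteration if, given the cases drawn earlier, its probability of being removed in this iteration is less than $\eps/2$. Otherwise call it \emph{exposed}.

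Suppose two candidates have distance at least $\eps C$. As both are still in the pool, all cases that separate them are unused. Hence with probability at least $\eps C/|\Cases'|\ge\eps$ the next case separates them and removes at least one. By the union bound, they are not both safe. By \cref{def:similarity}, each iteration therefore has at most $k-1$ safe candidates, and safe candidates cost at most $(k-1)C$ evaluations in total.

Whether an individual $n$ is an exposed candidate in iteration $t$ is determined by the earlier draws, and if it is, then it is removed with conditional probability at least $\eps/2$. Summing over $n\in\Pop$ and $1\le t\le C$, we find that the expected number of evaluations of exposed candidates is
\begin{align*}
\sum_{n,t}\Pr[n\text{ is exposed in iteration }t]
&\le\frac2\eps\sum_{n,t}\Pr[n\text{ is removed in iteration }t].
\end{align*}
The last sum is the expected number of removals, which is at most $N-1$.\qed
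\end{proof}

\section{Evaluation on an Explicit Population}

To see how much the proof gives away, we test it on lines in a finite plane. For a prime $q$, let the cases be the points $(x,y)\in\mathbb{F}_q^2$, and let the individuals be the lines $y=ax+b$ with $a,b\in\mathbb{F}_q$. Each line has loss $1$ on its own $q$ points and loss $0$ elsewhere. Then $N=C=q^2$. Two distinct lines share at most one point, so their distance is at least $2(q-1)$. For $\eps=2(q-1)/q^2$ we thus have $k=2$.

\begin{proposition}\label{prop:lines}
For this population,
\[
q^3-2q^2\le E[M]\le q^3+2q^2.
\]
Consequently, if $\alpha,\beta$ are constants such that $E[M]\le\alpha N/\eps+\beta kC$ always holds under the hypotheses of \cref{thm:main}, then $\alpha\ge2$.
\end{proposition}

\begin{proof}
The upper bound is \cref{thm:main}. For the lower bound, draw a uniformly random order of all cases in advance, and let $T_n$ be the position of the first point on the line $n$. Each of the $q^2-q$ points off the line precedes all points on it with probability $1/(q+1)$. Hence
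\[
E[T_n]=1+\frac{q^2-q}{q+1}=\frac{q^2+1}{q+1}\ge q-1.
\]
A line can only be removed by one of its own points. So each line $n$ other than the selected one is evaluated at least $T_n$ times, while the selected line has $T_n\le q^2$. Thus $M\ge\sum_n T_n-q^2$, and taking expectations gives the lower bound.

The final claim follows by letting $q\to\infty$, since $N/\eps\sim q^3/2$ and $kC=2q^2$.\qed
\end{proof}

\section{Discussion}

A distant pair guarantees a likely removal, but it does not say which member will go, and many pairs may rely on the same member. In~\cite{HLL}, double counting is avoided by choosing disjoint pairs. Our proof avoids it by assigning a removal probability to each candidate, so nothing has to be constructed. The second simplification is to charge evaluations directly to removals. We never need to know how large the pool is at a given time, which is why the truncation, the drift recursion, the geometric series and the two phases disappear. This also accounts for the factor of two, which~\cite{HLL} loses by cutting the process at pool size $2k$.

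The proof uses only three facts: there are at most $C$ iterations, there are at most $N-1$ removals, and a case that separates two candidates removes at least one of them. It therefore applies unchanged to the semi-dynamic and dynamic variants of~\cite{LHSM}, which keep all candidates with loss at most $\ell^*+\eta$, provided that the tolerance satisfies $0\le\eta<\delta$ in every iteration. There the loop also stops when the cases run out. For the static variant and for down-sampling, one applies \cref{thm:main} to the binarized losses or to the sampled cases, after deleting duplicates, and measures $k$ on those data.

For every $\eps$, the bound of \cref{thm:main} is less than half the earlier one. On the program synthesis benchmarks of~\cite{HLL}, the earlier bound was reported to average $24.7\%$ of $N\cdot C$. The same measurements thus put the new bound below $12.4\%$ on average. We have run no new experiments.

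\section{Conclusions}

The running time bound of Helmuth, Lengler and La~Cava has a simple explanation: in each iteration, all but at most $k-1$ candidates are removed with probability at least $\eps/2$ each. Counting removals then proves their theorem, with the best possible coefficient of $N/\eps$. We have not determined the best coefficient of $kC$, and it would be interesting to know whether it can be lowered while the coefficient of $N/\eps$ stays at $2$.

\end{document}
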